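\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Size of Differentially Private Representations\\ for Set Intersection and Other Joint Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a differentially private (DP) representation of a set of size at most $k$ must be to estimate its intersection with a query set of size at most $m$, where $m\ge e^\epsilon k$. For error $\Delta$ between a constant multiple of the error of randomized response and $k/8$, the answer is $\Theta((1+\epsilon)e^{-\epsilon}km/\Delta^2)$ bits, provided the universe has at least $2m$ elements and $\delta$ is a small multiple of $k/\Delta^2$ or less. This gives an unconditional exponential cost of privacy: $\Theta(\sqrt m)$ bits where $O(\log m)$ suffice without it. The gap survives any amount of interaction, even if the query needs no protection.

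The same method applies to the average of any bounded function $g(x_i,y_i)$ over $k$ records split between two parties. For constant $\epsilon$, large $k$ and $\delta\ll 1/k^2$, the communication needed for error $\alpha$ with both parties protected is of order $\gamma^2/\alpha^2$. Here $\gamma$ is the approximate factorization norm of $g$, assumed to be at least $8$, and the two bounds differ by a constant factor in its approximation parameter. A single published representation attains the upper bound. If only one party is protected, $g$ is Boolean and the error is $1/8$, the cost is within a square of the one-way communication complexity of $g$ towards that party.
\end{abstract}

\section{Introduction}

Suppose that a set $S$ of at most $k$ elements from a large universe $U$ is to be published as a short, differentially private string. When the string only has to answer membership queries, Patel, Persiano, Seo and Yeo~\cite{PPSY} showed that privacy costs almost no space. Their representation has the error of randomized response~\cite{War}, and for constant $\epsilon$ its size is within a constant factor of that of any non-private filter with the same error. Private sparse histograms can also be stored in essentially optimal space~\cite{ALP}. These results suggest a general principle: a task that can be solved privately, and can be solved with few bits, can be solved privately with few bits.

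A main motivation in~\cite{PPSY} is to use sets, such as a user's installed apps or visited sites, as features for learning. A model typically reads such a feature through an aggregate, for instance the number of elements of $S$ that fall in a large category $T$. So we ask for a representation from which $|S\cap T|$ can be estimated, for a set $T$ that the encoder does not know.

Without privacy, a constant number of random elements of $S$ gives error $k/8$ on every $T$. Without a space constraint, randomized response gives error $O(\sqrt{|T|})$ for constant $\epsilon$, which is also below $k/8$ once $k$ is large enough. We show that the two guarantees cannot be combined, so the principle fails. The failure is not special to sets. For any statistic that averages over records split between two parties, we identify the quantity that governs the number of bits under privacy.

\subsection{Our results}

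Error means root-mean-square error on the worst input, and size means expected length. Shared hash functions are free. Let $v=e^{-\epsilon}/(1-e^{-\epsilon})^2$, so that randomized response has error $\sqrt{vm}$ on a query set of size $m$.

\begin{theorem}[Set intersection]\label{thm:main-sets}
Let $\epsilon>0$, $m\ge e^\epsilon k$, $|U|\ge 2m$, $\sqrt{10vm}\le\Delta\le k/8$ and $0\le\delta\le 2^{-14}k/\Delta^2$. The smallest $(\epsilon,\delta)$-DP representation of sets $|S|\le k$ that estimates $|S\cap T|$ with error $\Delta$ for each $|T|\le m$ has size
\[
\Theta\left((1+\epsilon)\,e^{-\epsilon}\cdot\frac{km}{\Delta^2}\right).
\]
Every interactive protocol with this error that is $(\epsilon,\delta)$-DP for $S$ communicates $\Omega(e^{-\epsilon}km/\Delta^2)$ bits, even if it may reveal $T$. All hidden constants are absolute.
\end{theorem}

For comparison, keeping each element with probability $k/\Delta^2$ gives error $\Delta$ using $O((k/\Delta)^2\log|U|)$ bits. Take $\epsilon=1$, $|U|=2m$, $k=\lceil25\sqrt m\,\rceil$ and $\Delta=k/8$. Then the private size is $\Theta(\sqrt m)$ and the non-private size is $O(\log m)$. The sample is itself $(0,k/\Delta^2)$-DP, so the condition on $\delta$ is best possible up to its constant.

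\medskip\noindent{\bf Joint statistics.}
Now let Alice hold $x\in\cX^k$ and Bob hold $y\in\cY^k$, where $\cX,\cY$ are finite and $(x_i,y_i)$ is the record of one individual. For a function $g:\cX\times\cY\to[-1,1]$, Bob wants to estimate
\[
\bar g(x,y)=\frac1k\sum_{i=1}^k g(x_i,y_i).
\]
Let $\gamma_2^\alpha(g)$ be the least $\gamma$ such that $g(x,y)$ is within $\alpha$ of $\ip{\mathbf a_x}{\mathbf b_y}$ everywhere, for some vectors $\mathbf a_x,\mathbf b_y$ of Euclidean length at most $\sqrt\gamma$. This is the approximate factorization norm of $g$.

\begin{theorem}[All joint statistics]\label{thm:main-all}
Fix $\epsilon>0$. For every $g$ and $0<\alpha\le1/3$, the following hold with constants depending only on $\epsilon$.
\begin{enumerate}
\item For some $t=O(1+\gamma_2^{\alpha/2}(g)^2/\alpha^2)$ and all $k\ge t$, there is an $\epsilon$-DP representation of $x$ with $t$ bits and error $\alpha$.
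\item Suppose $k\ge1/\alpha^2$, $\gamma_2^{3\alpha}(g)\ge8$ and $\delta\le e^{-2\epsilon}/(4000k^2)$. Every protocol with error $\alpha$ that is $(\epsilon,\delta)$-DP for both parties communicates $\Omega(\gamma_2^{3\alpha}(g)^2/\alpha^2)$ bits. This includes representations.
\end{enumerate}
\end{theorem}

The \emph{logarithm} of this norm is a classical lower bound on non-private communication~\cite{LS}. Under privacy its \emph{square} is the answer, and neither more rounds nor more records can reduce it. The table gives examples on $\ell$-bit inputs with values $\pm1$, for $\alpha=1/8$ and large $k$. The non-private bounds come from evaluating $g$ on a constant number of random records. For the norms of comparison and disjointness see~\cite{FSSS} and~\cite{Raz,AA,LS}.

\begin{center}
\begin{tabular}{lccc}
$g$ & approximate norm & without privacy & both parties private\\ \hline
comparison $x>y$ & $\Theta(\ell)$ & $O(\log\ell)$~\cite{Nis} & $\Theta(\ell^2)$\\
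disjointness & $2^{\Theta(\sqrt\ell)}$ & $O(\ell)$ & $2^{\Theta(\sqrt\ell)}$\\
inner product modulo $2$ & $\Theta(2^{\ell/2})$ & $O(\ell)$ & $\Theta(2^\ell)$
\end{tabular}
\end{center}

\noindent{\bf One private party.}
If Bob needs no privacy, he can do nearly all of the talking. Up to a square, nothing better is possible. Let $R^{\leftarrow}(g)$ be the number of bits that Bob must send, in one message with public coins, for Alice to compute $g$ on one record with error probability $1/3$.

\begin{theorem}[One private party]\label{thm:main-one}
Fix $\epsilon>0$. Let $g$ take values $\pm1$, let $k$ exceed a constant depending on $\epsilon$, and let $\delta\le1/(64k)$. The least cost $C$ of a protocol with error $1/8$ that is $(\epsilon,\delta)$-DP for Alice satisfies
$\Omega(\sqrt{R^{\leftarrow}(g)})\le C+1\le O(R^{\leftarrow}(g)+1)$, with constants depending only on $\epsilon$.
\end{theorem}

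In all three theorems the contribution is the lower bound. The constructions combine known tools.

\subsection{Related work}

\noindent{\bf Private representations and compression.}
The representations of~\cite{PPSY,ALP} and the private count sketches of~\cite{PT,ZQR} are designed for queries about one element. Non-private summaries for intersection sizes are studied in~\cite{PSW}. General compilers~\cite{FT,LCOL} shorten the output of a private mechanism, in the latter case to about its mutual information with the input. Our lower bounds apply to that mutual information.

\medskip\noindent{\bf Space lower bounds for privacy.}
Dinur, Stemmer, Woodruff and Zhou~\cite{DSWZ} separate private from non-private space for efficient algorithms, under a cryptographic assumption. Epasto, Lyu and Manurangsi~\cite{ELM} give an unconditional separation for continual release with user-level privacy. Both bound a secret working memory, so our results do not imply theirs. We bound the number of bits released for one query on a static input. We know of no earlier unconditional exponential gap in this setting for a statistic that can be estimated privately.

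\medskip\noindent{\bf Two-party and local privacy.}
McGregor {\em et al.}~\cite{MMPRTV} proved that two-party privacy limits accuracy and related it to information cost. Recent accuracy bounds for split records appear in~\cite{ACC}. We consider accuracies that are attainable and ask how many bits they take. Edmonds, Nikolov and Ullman~\cite{ENU} characterized the sample complexity of linear queries in the non-interactive local model by the approximate factorization norm, and our upper bound for joint statistics is a mechanism of that kind. A local mechanism randomizes each record separately. Our lower bound covers parties that process arbitrarily many records together. One-way communication also characterizes pure private learning~\cite{FX}.

\medskip\noindent{\bf Data processing inequalities.}
The closest technique is the symmetric strong data processing inequality of Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS}. Lemma~\ref{lem:ortho} is a second-moment version of their tensorization argument, extended to allow truncation. Conditioning on a prefix of one input and a suffix of the other is standard in information complexity~\cite{BR}. The contraction of mutual information can be weaker than squared maximal correlation predicts~\cite{AGKN}, and the bounded likelihood ratios given by privacy remove that difference. Such ratios were used to obtain contraction in the local model in~\cite{DJW}.

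\section{Preliminaries}

\noindent{\bf Notation.}
We write $[k]=\{1,\dots,k\}$. Divergence $\KL$ and mutual information $I$ are in nats. For functions on $\cX\times\cY$ we put $\ip{\psi}{g}=\sum_{x,y}\psi(x,y)g(x,y)$ and $\|\psi\|_1=\sum_{x,y}|\psi(x,y)|$. We call $\psi$ \emph{balanced} if all its row sums and column sums are zero. For a distribution $\mu$ we write $\|a\|_\mu^2=\E_\mu[a^2]$.

\medskip\noindent{\bf Differential privacy.}
Two sets are neighbors if they differ by adding or removing one element. Two vectors in $\cX^k$, or in $\cY^k$, are neighbors if they differ in one position.

\begin{definition}[\cite{DMNS}]
A randomized map $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in E]\le e^\epsilon\Pr[\mathcal M(x')\in E]+\delta$ for all neighbors $x,x'$ and all events $E$. When $\delta=0$ it is $\epsilon$-DP.
\end{definition}

\noindent{\bf Protocols and representations.}
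A protocol uses discrete public coins, private coins and any number of rounds. Its transcript $\Pi$ consists of the public coins and the bits sent. For fixed public coins, the possible strings of sent bits are prefix-free.

\begin{definition}
The \emph{cost} of a protocol is the maximum over inputs of the expected number of bits sent. Bob outputs $A=A(\Pi,y)\in[-1,1]$. The protocol has \emph{error} $\alpha$ if $\E(A-\bar g(x,y))^2\le\alpha^2$ for all $x,y$. It is DP \emph{for Alice} if $x\mapsto\Pi$ is DP for every $y$, and symmetrically for Bob. A \emph{representation} is a protocol in which only Alice speaks, and its \emph{size} is its cost.
\end{definition}

The definitions for sets are the same, with an output in $[0,k]$ that estimates $|S\cap T|$. A representation is automatically DP for Bob. Requiring a bounded, deterministic output loses nothing, since neither clipping nor averaging over Bob's coins given $(\Pi,y)$ increases the error.

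We use two standard facts about independent inputs $X,Y$ to a protocol of cost $C$. They remain independent given $\Pi$, and
\begin{equation}\label{eq:info}
I(X;\Pi)+I(Y;\Pi)\le I(X,Y;\Pi)\le C.
\end{equation}

\noindent{\bf Known tools.}
The first part of the next fact is Grothendieck's inequality. The second is semidefinite duality.

\begin{fact}[see \cite{LS,LSS}]\label{fact:gamma}
Let $\gamma=\gamma_2^\beta(g)>0$.
\begin{enumerate}
\item There is a random pair of functions $a:\cX\to\{\pm1\}$ and $b:\cY\to\{\pm1\}$ such that $|g(x,y)-2\gamma\E[a(x)b(y)]|\le\beta$ for all $x,y$.
\item There are a function $\psi_0$ and distributions $\mu_0,\nu_0$ such that $\ip{\psi_0}{g}-\beta\|\psi_0\|_1\ge\gamma$ and $|\sum_{x,y}\psi_0(x,y)a(x)b(y)|\le\|a\|_{\mu_0}\|b\|_{\nu_0}$ for all real functions $a,b$.
\end{enumerate}
\end{fact}

\begin{fact}[\cite{HJMR,LE}]\label{fact:sample}
If both parties know a distribution $q$ and Bob knows $p$, then with public coins Bob can give Alice a sample from $p$ by one message of expected length $O(\KL(p\|q)+1)$.
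\end{fact}

\section{Differentially private representations}\label{sec:upper}

This section gives the upper bounds of Theorems~\ref{thm:main-sets}--\ref{thm:main-one}. The calculations are in Appendix~\ref{app:upper}.

\subsection{Set intersection}

We apply a private count sketch~\cite{CCF,PT,ZQR} to a sample of the universe. Put $p=10vm/\Delta^2$, $B=\lceil4km/\Delta^2\rceil$ and $L=\lceil1/\epsilon\rceil$. The public coins are two fully random hash functions. The first, $h:U\to[B]$, is uniform. The second, $\xi:U\to\{-1,0,1\}$, takes each of the values $\pm1$ with probability $p/2$.

\medskip\noindent{\bf Encoding.}
For each $b\in[B]$ compute $\sum_{u\in S:\,h(u)=b}\xi(u)$. Add independent integer noise that takes the value $z$ with probability proportional to $e^{-\epsilon|z|}$. Round the result randomly and without bias to an adjacent multiple $c_b$ of $L$. Publish the vector $c/L$ in a sparse encoding.

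\medskip\noindent{\bf Decoding.}
On query $T$, return $p^{-1}\sum_{u\in T}\xi(u)c_{h(u)}$, clipped to $[0,k]$.

\begin{theorem}\label{thm:up-sets}
If $m\ge e^\epsilon k$ and $\sqrt{10vm}\le\Delta\le k$, this representation is $\epsilon$-DP, has error $\Delta$, and has size $O((1+\epsilon)e^{-\epsilon}km/\Delta^2)$.
\end{theorem}

\subsection{Joint statistics}

Let $\gamma=\gamma_2^{\alpha/2}(g)$. If $\gamma=0$, Bob outputs $0$. Otherwise put $\tau=\tanh(\epsilon/2)$ and $t=\lceil8\gamma^2/(\alpha\tau)^2\rceil$. The public coins select $t$ distinct records uniformly, and an independent pair $(a_i,b_i)$ from Fact~\ref{fact:gamma} for each. For each selected $i$, Alice publishes a sign $z_i$, which is $a_i(x_i)$ flipped with probability $1/(e^\epsilon+1)$. Bob returns the clipped average of $2\gamma z_ib_i(y_i)/\tau$.

\begin{theorem}\label{thm:up-all}
If $k\ge t$, this $t$-bit representation is $\epsilon$-DP and has error $\alpha$.
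\end{theorem}

\noindent{\bf One private party.}
Select $t$ distinct random records. For each, Bob sends a one-way message for $g$, amplified to error probability $1/100$. Alice sums the $t$ resulting signs, adds the integer noise above with parameter $\epsilon/2$, and returns the sum clipped to $[-t,t]$. Bob divides by $t$. One record changes the sum by at most $2$, so this is $\epsilon$-DP for Alice. The error is at most $1/50+O(1/\sqrt t+1/(\epsilon t))$, which is below $1/8$ for a constant $t$. The cost is $O(R^{\leftarrow}(g)+1)$.

\section{Lower bounds}\label{sec:lower}

\subsection{Framework from independent inputs}

Our lower bounds have three steps. First, an accurate protocol must respond to a correlation between the two inputs, and this response is already visible when the inputs are independent. Second, the response is bounded by a sum of second moments, one pair per record. Third, privacy bounds these second moments by information. A random sample fails exactly the third step: naming one of $N$ elements takes $\log N$ bits but creates a posterior density with second moment $N$. The lemmas are proved in Appendix~\ref{app:framework}.

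Let $\mu,\nu$ be distributions on $\cX,\cY$. Let $\psi(x,y)=\phi(x,y)\mu(x)\nu(y)$ be balanced, with $\|\psi\|_1=1$. We discard points outside the supports of $\mu$ and $\nu$, so $\phi$ has mean zero in each variable. A \emph{product experiment} fixes some of the records, draws the others independently from $\mu\times\nu$, and runs the protocol. We call the random records $(X_1,Y_1),\dots,(X_n,Y_n)$, where $n\le k$, and put
\[
\phi_i=\phi(X_i,Y_i),\qquad\Phi=\sum_{i=1}^n\phi_i,\qquad W_i=(\Pi,X_{<i},Y_{>i}).
\]

\begin{lemma}\label{lem:interp}
If $|\E A-\bar g(x,y)|\le\alpha$ on every input, then some product experiment has $\E[A\Phi]\ge\ip{\psi}{g}/2-\alpha$.
\end{lemma}

Suppose the error is $\alpha$ and $k\ge1/\alpha^2$. Let $a_0$ be the mean of $\bar g$ in the product experiment. The variance of $\bar g$ is at most $1/k$, so $\|A-a_0\|_2\le2\alpha$. Since $A$ is a function of $(\Pi,Y)$, every bounded random variable $\Psi$ satisfies
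\begin{equation}\label{eq:cs}
\E[(A-a_0)\Psi]\le2\alpha\sqrt{J(\Psi)},\qquad\text{where }J(\Psi)=\E\big[\E[\Psi\mid\Pi,Y]^2\big].
\end{equation}
Also $\E[(A-a_0)\Phi]=\E[A\Phi]$, because $\E\Phi=0$. The next lemma bounds $J$ regardless of the number of rounds.

\begin{lemma}\label{lem:ortho}
In a product experiment, let $F_i$ be a bounded function of $(W_i,X_i,Y_i)$. Put $F_i^X=\E[F_i\mid W_i,X_i]$ and $F_i^Y=\E[F_i\mid W_i,Y_i]$. Then
\[
J\Big(\sum_iF_i\Big)\le\sum_i\Big(\E(F_i^X)^2+\E(F_i^Y)^2\Big)+\sum_{i\ne j}\E[F_iF_j].
\]
\end{lemma}

For the last step let $f(r)=r\ln r-r+1$. Given a threshold $\Lambda\ge2$, define
\[
\tilde r=r\cdot\one[r\le\Lambda],\qquad\kappa=(\Lambda-1)^2/f(\Lambda)=O(\Lambda/\ln\Lambda).
\]

\begin{lemma}\label{lem:post}
Let $Z\sim\mu$, and let $r(x)=\Pr[Z=x\mid W]/\mu(x)$ for a random variable $W$.
\begin{enumerate}
\item We always have $\|\tilde r-1\|_\mu^2\le\min\{\kappa\,\E_\mu f(r),\ \Lambda\}$.
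\item If $\Pr[W\in E\mid Z=x]\le(\Lambda/2)\Pr[W\in E]+\delta$ for all events $E$, then $\Pr[r(x)>\Lambda\mid Z=x]\le2\delta$.
\end{enumerate}
\end{lemma}

Given $W_i$, the variables $X_i$ and $Y_i$ are independent. Let $r_i$ and $s_i$ be their conditional densities with respect to $\mu$ and $\nu$. Then $r_i$ depends only on $(\Pi,X_{<i})$ and $s_i$ only on $(\Pi,Y_{>i})$. The divergences of these posteriors from their priors are $K_i^X=\E_\mu f(r_i)$ and $K_i^Y=\E_\nu f(s_i)$. By the chain rule,
\begin{equation}\label{eq:chain}
\sum_i\E K_i^X=I(X;\Pi),\qquad\sum_i\E K_i^Y=I(Y;\Pi).
\end{equation}

\subsection{Applying the framework}

The next three theorems, together with Section~\ref{sec:upper}, give Theorems~\ref{thm:main-sets}--\ref{thm:main-one}.

\medskip\noindent{\bf Set intersection.}
Here Bob's posteriors are unrestricted. We use the sub-Gaussian tails of his input in place of privacy (Appendix~\ref{app:sets}). The hypotheses of Theorem~\ref{thm:main-sets} imply $\Delta\ge\sqrt k$, since $vm\ge e^{-\epsilon}m\ge k$.

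\begin{theorem}\label{thm:lb-sets}
Let $m\ge k$, $|U|\ge2m$, $\sqrt k\le\Delta\le k/8$ and $\delta\le2^{-14}k/\Delta^2$. A protocol for $|S\cap T|$ with error $\Delta$ that is $(\epsilon,\delta)$-DP for $S$ has cost $\Omega(e^{-\epsilon}km/\Delta^2)$. If it is a representation, its size is $\Omega((1+\epsilon)e^{-\epsilon}km/\Delta^2)$.
\end{theorem}

\noindent{\bf Joint statistics.}
For general $g$ we take $\psi$ from the dual of the factorization norm. The density $\phi$ can then be arbitrarily large. Truncating before we apply Lemma~\ref{lem:ortho} keeps the condition on $\delta$ independent of $|\cX|$ and $|\cY|$ (Appendix~\ref{app:all}).

\begin{theorem}\label{thm:lb-all}
Let $\alpha\le1/3$, $k\ge1/\alpha^2$, $\gamma=\gamma_2^{3\alpha}(g)\ge8$ and $\delta\le e^{-2\epsilon}/(4000k^2)$. A protocol with error $\alpha$ that is $(\epsilon,\delta)$-DP for both parties has cost at least $\gamma^2/(256\Lambda\kappa\alpha^2)$, where $\Lambda=2e^\epsilon$.
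\end{theorem}

\noindent{\bf One private party.}
Because one of Alice's records barely affects the transcript, Bob can sample transcripts without her and she can reweight them afterwards. This yields a one-way protocol (Appendix~\ref{app:one}).

\begin{theorem}\label{thm:lb-one}
Let $g$ take values $\pm1$ and let $\delta\le1/(64k)$. If a protocol of cost $C$ has error $1/8$ and is $(\epsilon,\delta)$-DP for Alice, then $R^{\leftarrow}(g)=O((C+1)^2)$, with a constant depending only on $\epsilon$.
\end{theorem}

\section{Conclusions}

Privacy costs little space for membership queries, but it can cost exponentially more once a query aggregates many elements. For intersection sizes we found the optimal size up to an absolute constant. For general joint statistics with both parties protected, the squared approximate factorization norm determines the cost, and one message achieves it.

\medskip\noindent{\bf Limitations.}
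Theorem~\ref{thm:main-one} is tight only up to a square, and we do not know whether its upper bound is always optimal. The bounds in Theorem~\ref{thm:main-all} use the approximation parameters $\alpha/2$ and $3\alpha$, and they do not match in their dependence on $\epsilon$. All lower bounds concern statistical privacy. With computational privacy and interaction, the parties can evaluate a noisy average over a few sampled records by secure computation.

\appendix

\section{Proofs for the constructions}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:up-sets}]
The hypothesis gives $p\le1$. For fixed hash functions, one element changes one counter by at most one. Hence the noisy counters are $\epsilon$-DP, and rounding is post-processing.

\medskip\noindent{\bf Error.}
The integer noise has variance $2v$. Rounding does nothing if $\epsilon\ge1$. Otherwise it adds variance at most $L^2/4\le1/\epsilon^2\le2v$. So, given the hash functions, the total perturbations $\zeta_b$ of the counters are independent, with mean zero and variance at most $4v$. Before clipping, the estimate minus $|S\cap T|$ is
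\[
\frac1p\sum_{u\in S\cap T}(\xi(u)^2-p)+\frac1p\sum_{\substack{u\in T,\ u'\in S\\u\ne u'}}\xi(u)\xi(u')\one[h(u)=h(u')]+\frac1p\sum_{u\in T}\xi(u)\zeta_{h(u)}.
\]
The three terms are uncorrelated. Their second moments are at most $k/p$, $2km/B$ and $4vm/p$. Since $k\le vm$, the total is at most $5vm/p+2km/B\le\Delta^2$.

\medskip\noindent{\bf Size.}
The vector $c/L$ has integer entries. Using $pk\le2.5vB$ and $v/L^2\le3e^{-\epsilon}$,
\[
\E\|c/L\|_1\le\E\|c/L\|_2^2\le(pk+4vB)/L^2\le20Be^{-\epsilon}.
\]
Split the positions into groups of $\lceil e^\epsilon\rceil$. Within a group, list each position $|c_b/L|$ times, using $O(1+\epsilon)$ bits for a continuation flag, the position and its sign. End each group with one bit. There are at most $Be^{-\epsilon}+1$ groups, and $Be^{-\epsilon}\ge4k^2/\Delta^2\ge1$. The expected length is $O((1+\epsilon)Be^{-\epsilon})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up-all}]
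Each record affects at most one bit, through randomized response, which gives privacy. For a selected record $i$, the term $2\gamma z_ib_i(y_i)/\tau$ has mean within $\alpha/2$ of $g(x_i,y_i)$ and magnitude $2\gamma/\tau$. Sampling without replacement makes the covariances of the $t$ terms non-positive. The mean squared error is therefore at most $\alpha^2/4+4\gamma^2/(\tau^2t)\le\alpha^2$.
\end{proof}

\section{Proofs for the framework}\label{app:framework}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
For $\theta\in[-1,1]$, both $Q_\theta=|\psi|+\theta\psi$ and $P_\theta=\frac12(\mu\times\nu)+\frac12Q_\theta$ are probability distributions. Let $G(\theta)$ be the expected output when the $k$ records are drawn independently from $P_\theta$. This is a polynomial in $\theta$, and $|G(\theta)-\ip{P_\theta}{g}|\le\alpha$. Thus $G(1)-G(-1)\ge\ip{\psi}{g}-2\alpha$, and some $\theta$ has $G'(\theta)\ge\ip{\psi}{g}/2-\alpha$.

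For $R\subseteq[k]$, let $\E_R$ denote expectation when the records in $R$ are drawn from $Q_\theta$ and the others from $\mu\times\nu$. Differentiating the law of record $i$ gives $\psi/2=\frac12\phi\cdot(\mu\times\nu)$. Expanding each of the other $k-1$ mixtures gives
\[
G'(\theta)=\frac12\sum_{i=1}^k\ \sum_{R\not\ni i}2^{-(k-1)}\,\E_R[A\,\phi(X_i,Y_i)]
=2^{-k}\sum_{R\subseteq[k]}\E_R\Big[A\sum_{i\notin R}\phi(X_i,Y_i)\Big].
\]
Some choice of $R$ and of the records in $R$ attains at least this average.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ortho}]
Put $F_i^0=\E[F_i\mid W_i]$ and $D_i=F_i-F_i^X-F_i^Y+F_i^0$. Since $X$ and $Y$ are independent given $\Pi$, the law of $X_i$ given $(\Pi,X_{<i},Y)$ equals its law given $W_i$. Averaging over this law sends $F_i$ to $F_i^Y$ and $F_i^X$ to $F_i^0$. Together with the symmetric statement, this gives
\[
\E[D_i\mid\Pi,X_{<i},Y]=0,\qquad\E[D_i\mid\Pi,X,Y_{>i}]=0.
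\]
Let $F=\sum_iF_i$ and $Z=\E[F\mid\Pi,Y]$. By the first identity, $D_i$ is orthogonal to $Z$, $F_i^Y$, $F_i^0$, and to $F_j$ and $D_j$ for $j<i$. By the second, it is orthogonal to $F_i^X$ and to $F_j$ for $j>i$. So $Z,D_1,\dots,D_n$ are pairwise orthogonal, $\E[FZ]=\E Z^2$, and $\E[FD_i]=\E D_i^2$. Bessel's inequality yields
\[
\E Z^2\le\E F^2-\sum_i\E D_i^2=\sum_i(\E F_i^2-\E D_i^2)+\sum_{i\ne j}\E[F_iF_j].
\]
Finally, given $W_i$, the variables $F_i^X$ and $F_i^Y$ are independent with common mean $F_i^0$. Hence
\[
\E F_i^2-\E D_i^2=\E(F_i^X+F_i^Y-F_i^0)^2=\E(F_i^X)^2+\E(F_i^Y)^2-\E(F_i^0)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:post}]
By Taylor's formula, $f(r)/(r-1)^2=\int_0^1\frac{1-t}{1+t(r-1)}\,dt$, which decreases in $r$. So $(r-1)^2\le\kappa f(r)$ for $r\le\Lambda$. For $r>\Lambda$ we have $(\tilde r-1)^2=1\le\kappa f(\Lambda)\le\kappa f(r)$. Also $(\tilde r-1)^2\le(\Lambda-2)\tilde r+1$ and $\E_\mu\tilde r\le1$. This proves the first part.

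For the second, let $E$ be the set of values of $W$ for which $r(x)>\Lambda$. By Bayes' rule, $\Lambda\Pr[W\in E]\le\Pr[W\in E\mid Z=x]$. The hypothesis then gives $\Pr[W\in E\mid Z=x]\le\frac12\Pr[W\in E\mid Z=x]+\delta$.
\end{proof}

\section{Proof of the lower bound for set intersection}\label{app:sets}

\begin{proof}[Proof of Theorem~\ref{thm:lb-sets}]
Let $N=\lfloor m/k\rfloor\ge m/(2k)$, and identify part of $U$ with $[k]\times[N]\times\{\pm1\}$. Take $\cX=\{\bot\}\cup([N]\times\{\pm1\})$ and $\cY=\{\pm1\}^N$. Vectors $x\in\cX^k$ and $y\in\cY^k$ define the sets
\[
S=\{(i,x_i):x_i\ne\bot\},\qquad T=\{(i,j,y_i[j]):i\in[k],\ j\in[N]\}.
\]
Then $|S|\le k$, $|T|\le m$ and $|S\cap T|=k\bar g(x,y)$, where $g((j,\sigma),y)=\one[y[j]=\sigma]$ and $g(\bot,y)=0$. Dividing the output by $k$ gives error $\alpha=\Delta/k$, with $1/\sqrt k\le\alpha\le1/8$.

Let $\mu$ give mass $1/2$ to $\bot$ and $1/(4N)$ to every other point. Let $\nu$ be uniform. Put $\phi((j,\sigma),y)=2\sigma y[j]$ and $\phi(\bot,y)=0$. Then $\psi$ is balanced, $\|\psi\|_1=1$ and $\ip{\psi}{g}=1/2$. Lemma~\ref{lem:interp} gives a product experiment with $\E[A\Phi]\ge1/8$. By~\eqref{eq:cs},
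\begin{equation}\label{eq:Jlow}
J(\Phi)\ge1/(256\alpha^2).
\end{equation}

\noindent{\bf Using privacy.}
Replacing $x_i$ by $\bot$ removes at most one element of $S$. Averaging the privacy guarantee over all other inputs, we get
\[
\Pr[W_i\in E\mid X_i=x]\le e^\epsilon\Pr[W_i\in E\mid X_i=\bot]+\delta\le2e^\epsilon\Pr[W_i\in E]+\delta.
\]
Take $\Lambda=4e^\epsilon$. By Lemma~\ref{lem:post}, the discarded mass $\beta_i=\E_\mu[r_i-\tilde r_i]\in[0,1]$ satisfies $\E\beta_i\le2\delta$.

\medskip\noindent{\bf Bounding one record.}
We apply Lemma~\ref{lem:ortho} with $F_i=\phi_i$, for which the cross terms vanish. Condition on $W_i$, and let $\bar y_j$ be the conditional mean of $Y_i[j]$. Superadditivity of divergence from a product measure and Pinsker's inequality give $\sum_j\bar y_j^2\le2K_i^Y$. We have $F_i^X=2\sigma\bar y_j$ when $X_i=(j,\sigma)$, and $F_i^X=0$ when $X_i=\bot$. Therefore
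\[
\E[(F_i^X)^2\mid W_i]\le4\beta_i+\frac{2\Lambda}N\sum_j\bar y_j^2\le4\beta_i+\frac{4\Lambda K_i^Y}N.
\]

Next, $F_i^Y=\E_{x\sim\mu}[r_i(x)\phi(x,Y_i)]$ is within $2\beta_i$ of $\ip{z}{Y_i}$, where
\[
z_j=\frac{\tilde r_i(j,+1)-\tilde r_i(j,-1)}{2N},\qquad\|z\|_2^2\le\frac2N\|\tilde r_i-1\|_\mu^2\le\frac2N\min\{\kappa K_i^X,\Lambda\}.
\]
For $z\ne0$, the sub-Gaussian bound for Rademacher sums gives $\E_{y\sim\nu}\exp(\ip zy^2/(4\|z\|_2^2))\le\sqrt2$. The variational inequality $\E_pH\le\KL(p\|q)+\ln\E_qe^H$ then gives $\E[\ip{z}{Y_i}^2\mid W_i]\le4\|z\|_2^2(K_i^Y+\frac12)$, which also holds for $z=0$. Thus
\[
\E[(F_i^Y)^2\mid W_i]\le8\beta_i+8\|z\|_2^2\Big(K_i^Y+\frac12\Big)\le8\beta_i+\frac{16\Lambda K_i^Y+8\kappa K_i^X}N.
\]

\noindent{\bf Summing over records.}
By Lemma~\ref{lem:ortho} and~\eqref{eq:chain},
\[
J(\Phi)\le\frac{8\kappa I(X;\Pi)+20\Lambda I(Y;\Pi)}N+24k\delta.
\]
Our assumption on $\delta$ makes the last term at most $1/(512\alpha^2)$. Comparing with~\eqref{eq:Jlow},
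\[
8\kappa I(X;\Pi)+20\Lambda I(Y;\Pi)\ge\frac N{512\alpha^2}\ge\frac{km}{1024\Delta^2}.
\]
Here $\Lambda=4e^\epsilon$ and $\kappa=O(e^\epsilon/(1+\epsilon))$. The bound for protocols follows from~\eqref{eq:info}. For a representation $I(Y;\Pi)=0$, which gives the additional factor $1+\epsilon$.
\end{proof}

\section{Proof of the lower bound for joint statistics}\label{app:all}

\begin{proof}[Proof of Theorem~\ref{thm:lb-all}]
Let $C$ be the cost of the protocol.

\medskip\noindent{\bf Choosing $\psi$.}
Take $\psi_0,\mu_0,\nu_0$ from Fact~\ref{fact:gamma} with $\beta=3\alpha$. Then $\psi_0=\phi_0\cdot(\mu_0\times\nu_0)$ for a kernel $\phi_0$ of operator norm at most $1$ from $L^2(\nu_0)$ to $L^2(\mu_0)$. Subtract from $\phi_0$ the two functions $\E_{\nu_0}\phi_0(x,\cdot)$ and $\E_{\mu_0}\phi_0(\cdot,y)-\E\phi_0$. This composes the operator with orthogonal projections on both sides, so its norm stays at most $1$. Each subtracted function has $L^2$ norm at most $1$. Multiplying the new kernel by $\mu_0\times\nu_0$, we obtain a balanced $\psi_1$ with $\|\psi_1-\psi_0\|_1\le2$. Hence
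\[
\ip{\psi_1}{g}-3\alpha\|\psi_1\|_1\ge\gamma-4\ge\gamma/2.
\]
Put $\psi=\psi_1/\|\psi_1\|_1$ and $\rho=2/\|\psi_1\|_1$. Let $\mu$ be the average of $\mu_0$ and the first marginal of $|\psi|$, and define $\nu$ likewise. Since $\mu_0\le2\mu$ and $\nu_0\le2\nu$, the kernel $\phi=\psi/(\mu\times\nu)$ has operator norm at most $\rho$ from $L^2(\nu)$ to $L^2(\mu)$. Moreover $\ip{\psi}{g}\ge3\alpha+\gamma\rho/4$. Lemma~\ref{lem:interp} gives a product experiment with
\begin{equation}\label{eq:signal}
\E[A\Phi]\ge\alpha/2+\gamma\rho/8.
\end{equation}

\noindent{\bf Truncation.}
Let $\Lambda=2e^\epsilon$. Let $B_i$ be the event that $r_i(X_i)>\Lambda$ or $s_i(Y_i)>\Lambda$. Averaging the privacy guarantee over a replacement drawn from the prior verifies the hypothesis of Lemma~\ref{lem:post}. So each of these two events has probability at most $2\delta$. We claim that for $j\ne i$,
\begin{equation}\label{eq:eta}
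\E[|\phi_i\phi_j|\one_{B_i}]\le\eta\quad\text{and}\quad\E[|\phi_i|\one_{B_i}]\le\eta,\qquad\text{where }\eta=20e^{2\epsilon}\delta\le\frac1{200k^2}.
\end{equation}

The first expectation is the probability of $B_i$ when records $i$ and $j$ are drawn from $|\psi|$ instead of $\mu\times\nu$, with the functions $r_i,s_i$ unchanged. The event $r_i(X_i)>\Lambda$ is determined by $(\Pi,X)$. Let $p'$ be its probability if we also replace $Y_i,Y_j$ by fresh samples from $\nu$ before running the protocol. By Bob's privacy, used twice, the probability before this replacement is at most $e^{2\epsilon}p'+(1+e^\epsilon)\delta$. After the replacement, the experiment differs from the product experiment only in the laws of $X_i$ and $X_j$, and each of these is at most $2\mu$ pointwise. So $p'\le4\cdot2\delta$, and the event has probability at most $10e^{2\epsilon}\delta$. Alice's privacy gives the same bound for $s_i(Y_i)>\Lambda$. The second inequality in~\eqref{eq:eta} follows by the same argument with one record in place of two.

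Define $F_i=\phi_i(1-\one_{B_i})$, which is a function of $(W_i,X_i,Y_i)$, and let $F=\sum_iF_i$. Since $\E[\phi_i\phi_j]=0$ for $i\ne j$, the bounds~\eqref{eq:eta} give
\[
|\E[F_iF_j]|\le2\eta,\qquad\E|\Phi-F|\le k\eta.
\]

\noindent{\bf Bounding one record.}
Since $\phi$ has mean zero in $y$,
\[
F_i^X=\one[r_i(X_i)\le\Lambda]\cdot\E_{y\sim\nu}[\phi(X_i,y)(\tilde s_i(y)-1)].
\]
The operator norm bound and Lemma~\ref{lem:post} give
\[
\E[(F_i^X)^2\mid W_i]\le\Lambda\rho^2\|\tilde s_i-1\|_\nu^2\le\Lambda\kappa\rho^2K_i^Y.
\]
Symmetrically, $\E[(F_i^Y)^2\mid W_i]\le\Lambda\kappa\rho^2K_i^X$.

\medskip\noindent{\bf Summing over records.}
By Lemma~\ref{lem:ortho}, \eqref{eq:chain} and~\eqref{eq:info}, we have $J(F)\le\Lambda\kappa\rho^2C+2k^2\eta$. Using $|A-a_0|\le2$ and~\eqref{eq:cs},
\[
\E[A\Phi]\le2k\eta+2\alpha\sqrt{J(F)}\le\frac1{100k}+\frac\alpha5+2\alpha\rho\sqrt{\Lambda\kappa C}.
\]
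The first two terms on the right sum to less than $\alpha/2$, because $k\ge1/\alpha^2$. Comparing with~\eqref{eq:signal} gives $\gamma\le16\alpha\sqrt{\Lambda\kappa C}$.
\end{proof}

\section{Proof of the lower bound for one private party}\label{app:one}

\begin{proof}[Proof of Theorem~\ref{thm:lb-one}]
Let Bob finish by sending a random sign whose mean is his output, and call this sign $A$. Then $A$ is a function of $\Pi$, and $|\E A-\bar g|\le1/8$ on every input. Alice's privacy is unaffected, and the cost is $C'=C+1$.

\medskip\noindent{\bf Tests.}
A \emph{test} consists of distributions $q$ and $(p_y)_{y\in\cY}$ on a set of messages, with each $\KL(p_y\|q)$ finite, and a bounded function $w(x,M)$ of $x\in\cX$ and the message. Its \emph{mean} and \emph{price} are
\[
H(x,y)=\E_{p_y}w(x,M)-\E_qw(x,M),\qquad c(x,y)=\KL(p_y\|q)+\E_{p_y}w(x,M)^2.
\]
Let $\cK$ be the set of finite sums of such pairs $(H,c)$. Mixing $q$ and every $p_y$ with a new message of probability $1-\lambda$, on which $w=0$, multiplies $(H,c)$ by $\lambda$. So $\cK$ is convex.

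We claim that there is a constant $K$, depending only on $\epsilon$, with the following property. For every balanced $\psi$ with $\|\psi\|_1\le1$ and every distribution $P$ on $\cX\times\cY$, some $(H,c)\in\cK$ satisfies
\begin{equation}\label{eq:claim}
\ip{\psi}{g-H}\le5/16,\qquad\E_Pc\le KC'.
\end{equation}

\noindent{\bf Proof of the claim.}
The case $\psi=0$ is trivial, and by scaling we may assume $\|\psi\|_1=1$. Let $\mu,\nu$ be the marginals of $P$, each averaged with the uniform distribution. Take the product experiment of Lemma~\ref{lem:interp}, and put $\Lambda=2e^\epsilon$.

For a random record $i$, let $r$ and $s$ be the densities of $X_i$ and $Y_i$ given $\Pi$ alone. Define a test whose message is a transcript. Let $q$ be the law of $\Pi$, let $p_y$ be its law given $Y_i=y$, and let $w(x,\Pi)=A\cdot(\tilde r(x)-1)$. The density of $p_y$ with respect to $q$ is $s(y)$, so the mean of the test is
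\[
H_i(x,y)=\E_q[A(\tilde r(x)-1)(s(y)-1)].
\]
Given $(X_i,Y_i)=(x,y)$, the transcript has density $r(x)s(y)$. Since $\psi$ is balanced,
\[
\ip{\psi}{H_i}=\sum_{x,y}\psi(x,y)\,\E\big[A\,\one[r(x)\le\Lambda]\bigm|X_i=x,\,Y_i=y\big]\ge\E[A\phi_i]-2\delta.
\]
The inequality is Lemma~\ref{lem:post} applied conditionally on $Y_i=y$. This conditioning changes neither Alice's privacy nor the prior and posterior of $X_i$. For $H=2\sum_iH_i$, Lemma~\ref{lem:interp} now gives $\ip{\psi}{g-H}\le1/4+4k\delta\le5/16$.

For the price, note that $s\le2+f(s)$ for all $s\ge0$ and that $(\tilde r-1)^2\le\Lambda^2$. Also $\KL(p_y\|q)=\E_qf(s(y))$. Hence
\[
c_i(x,y)\le2\,\E_q(\tilde r(x)-1)^2+(1+\Lambda^2)\,\E_qf(s(y)).
\]
The marginals of $P$ are at most $2\mu$ and $2\nu$. By Lemma~\ref{lem:post},
\[
\E_Pc_i\le4\kappa I(X_i;\Pi)+2(1+\Lambda^2)I(Y_i;\Pi).
\]
The random inputs are mutually independent, so $\sum_i(I(X_i;\Pi)+I(Y_i;\Pi))\le C'$. Taking $c=2\sum_ic_i$ proves~\eqref{eq:claim}.

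\medskip\noindent{\bf One family of tests for all inputs.}
The expression $\ip{\psi}{g-H}+\E_Pc/(8KC')$ is affine in $(\psi,P)$, which ranges over a compact convex set, and affine in $(H,c)\in\cK$. By~\eqref{eq:claim} and the minimax theorem, its inf-max value is at most $7/16$. So a single $(H,c)\in\cK$ satisfies
\[
\max_\psi\ip{\psi}{g-H}+\max_{x,y}\frac{c(x,y)}{8KC'}\le\frac12.
\]
Both terms are non-negative. By $\ell_1$--$\ell_\infty$ duality, the first is the sup-norm distance from $g-H$ to the functions of the form $a(x)+b(y)$. Thus there are functions $a,b$ such that, for all $x,y$,
\[
|g(x,y)-H(x,y)-a(x)-b(y)|\le1/2,\qquad c(x,y)\le4KC'.
\]

\noindent{\bf The one-way protocol.}
On a single record $(x,y)$, suppose Alice receives $t$ independent messages from $p_y$ for every test in the sum that defines $(H,c)$. For each test she averages $w(x,M)-\E_qw(x,\cdot)$, and she adds the results. This estimates $H(x,y)$ without bias and with variance at most $4KC'/t$. For a suitable $t=O(C')$, the estimate is within $1/8$ with probability at least $9/10$.

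The joint law of all the messages has divergence at most $4KC't=O(C'^2)$ from a distribution that does not depend on $y$. By Fact~\ref{fact:sample} and Markov's inequality, Bob can deliver them with $O(C'^2)$ bits, failing with probability at most $1/10$. With $O(1)$ further bits he sends $b(y)$ modulo $4$ to within $1/8$. With probability at least $4/5$, Alice then knows $g(x,y)$ modulo $4$ to within $3/4$. The values $1$ and $-1$ are at distance $2$ modulo $4$, so she recovers $g(x,y)$.
\end{proof}

\end{document}
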